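# A Short Proof of the Joint Learning Rate for Linear Time-Invariant Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the transition matrices of several linear systems lie in a common unknown subspace, their trajectories can be pooled to reduce the estimation error. Modi, Faradonbeh, Tewari, and Michailidis quantified this gain for joint least squares, allowing unit roots and large Jordan blocks. We give a short, self-contained proof of their bound, with explicit constants and a smaller logarithmic term. One averaging inequality, applied twice, controls both the sample covariance matrices and the estimation error. The proof uses no covering nets, self-normalized martingale bounds, or matrix concentration, and it also yields the guarantee for misspecified models. We make explicit two conditions that the original argument uses implicitly, and show that the bound fails without them.

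**Keywords:** Multiple Linear Systems; Finite Time Identification; Low-Rank Least Squares; Exponential Inequalities.

## 1 Introduction

Least squares identifies a linear time-invariant (LTI) system from one trajectory, even when the system does not mix [4, 13, 14]. For a state of dimension $d$ and a trajectory of length $T$, the squared error is of order $d^2/T$, up to logarithms. Modi et al. [11] considered $M$ systems whose transition matrices are combinations of $k$ unknown basis matrices. Their main theorem [11, Theorem 2] lowers the average error to order $k/T+d^2k/(MT)$. The condition number of the data can be polynomial in $T$ and exponential in $d$, so it is essential that it enters their bound only through its logarithm.

The proof in [11] has several layers. It places a net on the possible error subspaces and splits the prediction error into three terms. One term is handled by a multitask self-normalized inequality adapted from [5]. The other two are discretization errors, which require a preliminary error bound and concentration of the total noise energy. The lower bound on the sample covariance matrices needs two more nets, concentration of the noise covariance, and another self-normalized inequality.

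Later work treats neighboring problems. Zhang et al. [16] analyze multitask regression through offset inequalities [9, 20] and chaining, under a mixing condition that excludes unit roots. Ziemann [18] gives a short covariance lower bound for Gaussian processes, using a one-sided exponential inequality and a net. Huang and Michailidis [6] prove PAC-Bayesian bounds for a different estimator, with transition matrices drawn from a common prior. We know of no shorter published proof of the theorem in [11].

Our contribution is to derive the whole result from one elementary inequality. We write a low-rank matrix as $UV$ and add small, independent, centered perturbations to both factors. The resulting perturbation of $UV$ is centered too. The noise term in the squared loss is linear in the matrix, so averaging leaves it *exactly* unchanged, and there is no discretization error to estimate. The only costs are a small quadratic term and the logarithm of a ratio of volumes. With $V$ a scalar, the same inequality bounds the sample covariance matrices from below.

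The ingredients have precedents. The inequality is of PAC-Bayesian type. Comparing a convex body with a shrunken copy is the device of Blum and Kalai [2], and related arguments give martingale confidence bounds in [8, 19]. Independent perturbations of the arguments of a multilinear form appear in [3, 17], priors on low-rank factors in [10], and smoothing for smallest eigenvalues in [12]. We treat the least-squares inequality in the offset manner of [9, 20], and we obtain the covariance lower bound from a one-sided exponential moment, as in [18]. The Jordan form estimate follows [4, 11]. Everything needed for the three theorems is proved below.

Section 2 describes the model. Section 3 states the main results, and Section 4 extends them to misspecified models. Section 5 illustrates why the two implicit conditions are needed. Sections 6–8 contain the proofs, Section 9 establishes the averaging inequality, and Section 10 concludes.

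**Notation.** We write $A'$ for the transpose, $\|A\|_F$ for the Frobenius norm, and $\|A\|_{p\to q}$ for the operator norm from $\ell_p$ to $\ell_q$. For vectors, $\|v\|$ is the Euclidean norm. The symbol $\lesssim$ hides a universal constant, and $[M]=\{1,\dots,M\}$. A tuple $Z=(Z_1,\dots,Z_M)$ of $d\times d$ matrices is identified with the $d^2\times M$ matrix whose columns are the vectorized $Z_m$. This defines its rank and its Frobenius norm.

## 2 Problem Formulation

For each $m\in[M]$, we observe states $x_m(0),\dots,x_m(T)\in\mathbb R^d$ satisfying
$$x_m(t+1)=A_mx_m(t)+\eta_m(t+1).$$
The target is $\Theta^*=(A_1,\dots,A_M)$. Let $\mathcal F_t$ be generated by all initial states and all noise vectors up to time $t$. We condition on the initial states throughout.

The first assumption excludes explosive growth but permits unit roots.

**Assumption 1.** For a fixed $\rho>0$, the spectral radius $\tau_m$ of each $A_m$ is at most $1+\rho/T$.

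**Assumption 2.** Given $\mathcal F_{t-1}$, each $\eta_m(t)$ has mean zero and covariance $C\succ0$. Moreover, for all $u_1,\dots,u_M\in\mathbb R^d$,
$$\mathbb E\Big[\exp\sum_m u_m'\eta_m(t)\,\Big|\,\mathcal F_{t-1}\Big]\le\exp\Big(\frac{\sigma^2}{2}\sum_m\|u_m\|^2\Big).\tag{1}$$

Set $\mu=\lambda_{\min}(C)$. Expanding (1) at the origin gives $C\preceq\sigma^2I$. Hence $\mu\le\sigma^2$, and the constant $c^2=\max(\sigma^2,\lambda_{\max}(C))$ of [11] equals $\sigma^2$.

In [11], the sub-Gaussian condition is written for one system at a time. That version implies (1) when the noise vectors of different systems are conditionally independent. The joint form is what the multitask martingale bound in [11] uses, and it is the first of the two implicit conditions. Without it the theorem is false, as Example 1 shows.

**Assumption 3 (Shared basis).** There are matrices $W_1^*,\dots,W_k^*$ and vectors $\beta_m^*\in\mathbb R^k$ such that $A_m=\sum_{i=1}^k\beta_m^*[i]W_i^*$ for all $m$. Equivalently, $\operatorname{rank}\Theta^*\le k$.

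## 3 Joint Learning of LTI Systems

Minimizing the squared loss over the basis and the coefficients is the same as computing
$$\widehat\Theta=(\widehat A_1,\dots,\widehat A_M)\in\operatorname*{argmin}_{\operatorname{rank}\Theta\le k}\mathcal L(\Theta),\qquad \mathcal L(\Theta)=\sum_{m=1}^M\sum_{t=0}^{T-1}\|x_m(t+1)-\Theta_mx_m(t)\|^2.\tag{2}$$
The accuracy of this estimator depends on the matrices
$$\Sigma_m=\sum_{t=0}^{T-1}x_m(t)x_m(t)'.$$

We bound them with the same quantities as [11]. Let $A_m=P_m^{-1}\Lambda_mP_m$ be a Jordan decomposition with largest block size $l_m$. Fix $\delta\in(0,1)$ and put
$$\xi_m=\|P_m^{-1}\|_{\infty\to2}\|P_m\|_{\infty\to\infty},\qquad \bar b_m=\sqrt{2\sigma^2\log\frac{18dMT}{\delta}}+\|x_m(0)\|_\infty,$$
$$f_m=\begin{cases}e^{1/\tau_m}\left[\dfrac{l_m-1}{-\log\tau_m}+\dfrac{(l_m-1)!}{(-\log\tau_m)^{l_m}}\right],&\tau_m<1-\rho/T,\\[3mm] e^{\rho+1}\,T^{l_m},&|\tau_m-1|\le\rho/T.\end{cases}$$
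The first expression is read as $+\infty$ at $\tau_m=0$, where the statements below are vacuous.

**Definition 1.** Let $\bar\lambda_m=T(\xi_mf_m\bar b_m)^2$, $\bar\lambda=\max_m\bar\lambda_m$, $\underline\lambda=\mu T/4$, and $\kappa=\bar\lambda/\underline\lambda$. Let
$$T_0=1600\Big(\frac{\sigma^2}{\mu}\Big)^{3/2}\Big(d\log(36\kappa)+\log\frac{9M}{\delta}\Big).$$

Since $\underline\lambda$ is the same for all systems, both condition numbers $\boldsymbol\kappa$ and $\boldsymbol\kappa_\infty$ of [11] equal $\kappa$. Section 6.1 shows that $\kappa\ge4$. As in [11], the threshold $T_0$ itself grows at most logarithmically with $T$.

**Theorem 1 (Covariance matrices).** *Suppose Assumptions 1 and 2 hold and $T\ge T_0$. Then the event*
$$\mathcal E_C=\{\underline\lambda I\preceq\Sigma_m\preceq\bar\lambda_mI\ \text{ for all }m\in[M]\}$$
*has probability at least $1-\delta/3$.*

To compare thresholds, the one in [11, Lemma 2] has order
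$$\frac{d\sigma^2}{\mu^2}\Big(\log\Big(1+\frac{\bar\lambda_m}{T}\Big)+\log\frac5\delta\Big).$$
It concerns a single system, so it must be applied with $\delta/M$ to cover all systems at once. This is the second implicit condition, and Example 2 shows that the resulting $\log M$ is necessary.

The expression also presupposes a choice of units. It tends to zero when states and noise are scaled up, although $\Sigma_m$ is singular for $T<d$. We therefore read it with $\sigma=1$. Then $\mu\le1$, $\bar\lambda\ge T$, and $\mu^{-3/2}\log(1/\mu)\le\mu^{-2}$. So $T_0$ is at most a universal multiple of the threshold that [11] requires for all $M$ systems.

We can now state the main theorem. Write
$$L=k(M+d^2)\log(36\kappa)+\log\frac2\delta.$$

**Theorem 2.** *Suppose Assumptions 1–3 hold and $T\ge T_0$. With probability at least $1-\delta$, every solution of (2) satisfies*
$$\sum_{m=1}^M\|\widehat A_m-A_m\|_F^2\le\frac{12\sigma^2L}{\underline\lambda}.$$

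Because $\kappa\ge4$, we have $\log(36\kappa)\le4\log\kappa$ and $\log(2/\delta)\le\log(\kappa/\delta)$. Theorem 2 therefore gives
$$\frac1M\sum_{m=1}^M\|\widehat A_m-A_m\|_F^2\le\frac{60c^2}{\underline\lambda}\Big(k\log\boldsymbol\kappa_\infty+\frac{d^2k}{M}\log\frac{\boldsymbol\kappa dT}{\delta}\Big),\tag{3}$$
which is the bound of [11, Theorem 2]. Our version is slightly stronger: the factor $dT$ inside the logarithm is absent, and the confidence term $\log(2/\delta)$ is not multiplied by $d^2k$.

## 4 Robustness to Misspecifications

Suppose now that the shared structure holds only approximately:
$$\Theta^*=\Theta^\circ+D,\qquad\operatorname{rank}\Theta^\circ\le k,\qquad\bar\zeta^2=\sum_m\|D_m\|_F^2.\tag{4}$$

**Theorem 3.** *Suppose Assumptions 1 and 2 and (4) hold, and $T\ge T_0$. With probability at least $1-\delta$, every solution of (2) satisfies*
$$\sum_{m=1}^M\|\widehat A_m-A_m\|_F^2\le\frac{96\sigma^2L}{\underline\lambda}+(32\kappa+2)\bar\zeta^2.$$

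Dividing by $M$ recovers [11, Theorem 3].

## 5 Illustrations

The following examples show that the two implicit conditions cannot be dropped. They are not used in the proofs. In both, $k=1$, $A_m=I/2$, and $x_m(0)=0$.

**Example 1 (Common noise).** Drive all systems by one sequence of independent $N(0,I_d)$ vectors $\eta(t)$. Each system separately satisfies the noise condition with $\sigma=1$. Take $M=T=d^3$ and $\delta=10^{-3}$, with $d$ large. Then $\kappa=O(d\log d)$, $T\ge T_0$, and the right side of (3) is $O(\log d/T)$.

All trajectories coincide, so (2) returns the ordinary least-squares estimate for each system. Its error is $\Gamma\Sigma_1^{-1}$, where $\Gamma=\sum_{t<T}\eta(t+1)x_1(t)'$ and $\mathbb E\|\Gamma\|_F^2\ge d^2(T-1)$. Every Gaussian polynomial $Y$ of degree two satisfies $\mathbb EY^4\le81(\mathbb EY^2)^2$ [7, Chapter 5]. Hence $\mathbb E\|\Gamma\|_F^4\le81(\mathbb E\|\Gamma\|_F^2)^2$. By the Paley–Zygmund inequality, $\|\Gamma\|_F^2\ge d^2(T-1)/2$ with probability at least $1/324$.

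The $d\times T$ Gaussian noise matrix has spectral norm at most $3\sqrt T$ with probability tending to one [15, Section 7.3]. On that event $\Sigma_1\preceq36TI$, because $\sum_s2^{-s}=2$. So the average squared error is at least a constant times $d^2/T$ with probability greater than $\delta$, and (3) fails.

**Example 2 (Many short trajectories).** Let $d=1$ and $M=3^T$, with all noise variables independent and uniform on $\{-1,0,1\}$. With probability at least $1-1/e$, some trajectory is identically zero. The corresponding estimate in (2) is then arbitrary. Any valid threshold must therefore grow at least like $\log M$.

## 6 Proof of Theorem 1

The proofs rely on Lemma 1 in Section 9, which is independent of the rest of the paper and can be read first.

### 6.1 Upper Bounds on Covariance Matrices

By the sub-Gaussian tail bound and a union bound over $dMT$ coordinates, the event
$$\mathcal E_{\rm bdd}=\{\|\eta_m(t)\|_\infty\le\bar b_m\ \text{ for all }m\in[M],\ t\in[T]\}$$
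has probability at least $1-\delta/9$.

Fix a system and drop the index $m$. The absolute row sums of $\Lambda^s$ are at most $\sum_{j<l}\binom sj\tau^{s-j}$, where terms with $j>s$ vanish. Since $x(t)=A^tx(0)+\sum_{s<t}A^s\eta(t-s)$, on $\mathcal E_{\rm bdd}$ we have, for all $t<T$,
$$\|x(t)\|\le\xi\,\bar b\,g,\qquad g=\sum_{j<l}\sum_{s<T}\binom sj\tau^{s-j}.$$

We check that $g\le f$. If $|\tau-1|\le\rho/T$, then
$$g\le e^\rho\sum_{j<l}\binom T{j+1}\le e^{\rho+1}T^l.$$
If $0<\tau<1-\rho/T$, put $a=-\log\tau$ and $y=\tau^{-1/2}$. Then $y(1-\tau)=2\sinh(a/2)\ge a$, so
$$g\le\sum_{j<l}(1-\tau)^{-j-1}\le\sum_{j<l}\frac{y^{j+1}}{j!}\cdot\frac{j!}{a^{j+1}}\le ye^y\max_{j<l}\frac{j!}{a^{j+1}}\le f.$$
The last step uses $ye^y\le e^{2y-1}\le e^{y^2}=e^{1/\tau}$, and the fact that the log-convex sequence $j!/a^{j+1}$ is largest at $j=0$ or $j=l-1$.

Thus, on $\mathcal E_{\rm bdd}$, we have $\operatorname{tr}\Sigma_m\le\bar\lambda_m$ and hence $\Sigma_m\preceq\bar\lambda_mI$ for every $m$. Also $\xi\ge1$, $f\ge g\ge1$, and $\bar b\ge\sigma$. This gives $\bar\lambda\ge\sigma^2T$ and $\kappa\ge4$.

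### 6.2 Lower Bounds on Covariance Matrices

Let $R^2=\sqrt\mu/(100\sigma^3)$. Fix $m$ and a vector $v$ with $\|v\|\le2R$. Then $\nu=\sigma\|v\|$ satisfies
$$\nu^2\le\frac1{25},\qquad\nu^6\le\frac{\mu\|v\|^2}{625}.$$

For $t\ge1$, write $v'x_m(t)=u+w$ with $u=v'A_mx_m(t-1)$ and $w=v'\eta_m(t)$. Let $\mathbb E_{t-1}$ denote expectation given $\mathcal F_{t-1}$. By Cauchy–Schwarz and the bound $\mathbb E_{t-1}e^{-4uw}\le e^{8\nu^2u^2}\le e^{2u^2}$,
$$\mathbb E_{t-1}e^{-(u+w)^2}\le e^{-u^2}\big(\mathbb E_{t-1}e^{-4uw}\big)^{1/2}\big(\mathbb E_{t-1}e^{-2w^2}\big)^{1/2}\le\big(\mathbb E_{t-1}e^{-2w^2}\big)^{1/2}.$$

Next, $e^{-2w^2}\le1-2w^2+2w^4\le1-w^2+w^6$. We have $\mathbb E_{t-1}w^2\ge\mu\|v\|^2$. Integrating the conditional tail bound $\mathbb P(|w|>z\mid\mathcal F_{t-1})\le2e^{-z^2/(2\nu^2)}$ gives $\mathbb E_{t-1}w^6\le96\nu^6\le\mu\|v\|^2/5$. Therefore
$$\mathbb E_{t-1}e^{-(v'x_m(t))^2}\le e^{-2\mu\|v\|^2/5}.$$
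Iterate over $t=T-1,\dots,1$. Since $T\ge16$ implies $\frac25\mu(T-1)\ge\frac32\underline\lambda$, we obtain
$$\mathbb E\,e^{F(v)}\le1,\qquad F(v)=\tfrac32\underline\lambda\|v\|^2-v'\Sigma_mv.$$

Apply Lemma 1 with $(p,q,r)=(d,1,1)$ and $\gamma=\delta/(9M)$. On $\mathcal E_{\rm bdd}$, its parameter $h$ is at most $\bar\lambda=\kappa\underline\lambda$. When the event of the lemma also occurs, every $v$ with $\|v\|=R$ satisfies
$$\tfrac32\underline\lambda R^2-v'\Sigma_mv\le\tfrac14\underline\lambda R^2+d\log(36\kappa)+\log\frac{9M}\delta\le\tfrac12\underline\lambda R^2.$$
The last inequality is exactly the condition $T\ge T_0$. Hence $\Sigma_m\succeq\underline\lambda I$. A union bound over $m$ and $\mathcal E_{\rm bdd}$ gives $\mathbb P(\mathcal E_C)\ge1-2\delta/9$. ∎

## 7 Proof of Theorem 2

For a tuple $Z$, define a linear form and a quadratic form by
$$S(Z)=\sum_{m}\sum_{t<T}\eta_m(t+1)'Z_mx_m(t),\qquad Q(Z)=\sum_{m}\sum_{t<T}\|Z_mx_m(t)\|^2.$$
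Expanding the squares in (2) gives
$$\mathcal L(\Theta^*+Z)-\mathcal L(\Theta^*)=Q(Z)-2S(Z).\tag{5}$$
On $\mathcal E_C$, we have $\underline\lambda\|Z\|_F^2\le Q(Z)\le\bar\lambda\|Z\|_F^2$ for all $Z$.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold and $T\ge T_0$. With probability at least $1-\delta$, the event $\mathcal E_C$ occurs, and every $Z$ of rank at most $2k$ with $Q(Z)\le S(Z)$ satisfies $\|Z\|_F^2\le3\sigma^2L/\underline\lambda$.*

*Proof.* Let $F=(S-Q/2)/\sigma^2$. For fixed $Z$, apply (1) to $\eta_m(t+1)$ with the $\mathcal F_t$-measurable vectors $u_m=Z_mx_m(t)/\sigma^2$, successively for $t=T-1,\dots,0$. This gives the usual exponential supermartingale bound $\mathbb Ee^{F(Z)}\le1$ (cf. [1]).

Apply Lemma 1 with $(p,q,r)=(d^2,M,2k)$, $R^2=3\sigma^2L/\underline\lambda$, and $\gamma=\delta/2$. By Theorem 1, the event of the lemma and $\mathcal E_C$ both occur with probability at least $1-\delta$. On them $h\le\bar\lambda/(2\sigma^2)$, so every $Z$ of rank at most $2k$ with $\|Z\|_F=R$ satisfies
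$$F(Z)\le\frac{\underline\lambda R^2}{8\sigma^2}+L=\frac{11}8L.$$

Suppose that some $Z$ of rank at most $2k$ has $Q(Z)\le S(Z)$ and $\|Z\|_F>R$. Scaling $Z$ down preserves its rank and the inequality $Q\le S$, so we may take $\|Z\|_F=R$. Then
$$F(Z)\ge\frac{Q(Z)}{2\sigma^2}\ge\frac{\underline\lambda R^2}{2\sigma^2}=\frac32L,$$
a contradiction. ∎

To prove Theorem 2, let $\Delta=\widehat\Theta-\Theta^*$, which has rank at most $2k$. Since $\mathcal L(\widehat\Theta)\le\mathcal L(\Theta^*)$, identity (5) gives $Q(\Delta)\le2S(\Delta)$. Equivalently, $Q(\Delta/2)\le S(\Delta/2)$. Proposition 1 yields $\|\Delta\|_F^2\le12\sigma^2L/\underline\lambda$. ∎

## 8 Proof of Theorem 3

Work on the event of Proposition 1, and let $\Delta=\widehat\Theta-\Theta^\circ$, which has rank at most $2k$. By (5), the inequality $\mathcal L(\widehat\Theta)\le\mathcal L(\Theta^\circ)$ reads $Q(\Delta-D)-Q(D)\le2S(\Delta)$. Cauchy–Schwarz then gives
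$$Q(\Delta)\le2S(\Delta)+2\sqrt{Q(\Delta)Q(D)}.$$

If $Q(\Delta)\le16Q(D)$, then $\|\Delta\|_F^2\le16\kappa\bar\zeta^2$. Otherwise the last term is at most $Q(\Delta)/2$, so $Q(\Delta/4)\le S(\Delta/4)$, and Proposition 1 gives $\|\Delta\|_F^2\le48\sigma^2L/\underline\lambda$. In both cases the theorem follows from $\|\widehat\Theta-\Theta^*\|_F^2\le2\|\Delta\|_F^2+2\bar\zeta^2$. ∎

## 9 An Auxiliary Probabilistic Inequality

The following lemma turns an exponential moment bound at each fixed matrix into a bound for all low-rank matrices at once.

**Lemma 1 (Averaging over factors).** *Fix $R>0$, $\kappa\ge1$, $\gamma\in(0,1)$, and positive integers $p,q,r$. Let $F=F_1-F_2$, where $F_1$ is a random linear form and $F_2$ is a random quadratic form on $\mathbb R^{p\times q}$. Put $h=\max_{\|Z\|_F\le1}F_2(Z)\ge0$. Suppose that $\mathbb Ee^{F(Z)}\le1$ for each fixed $Z$ with $\|Z\|_F\le2R$. Then, with probability at least $1-\gamma$, every $Z$ of rank at most $r$ with $\|Z\|_F\le R$ satisfies*
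$$F(Z)\le\frac{hR^2}{4\kappa}+\frac{r(p+q)}2\log(36\kappa)+\log\frac1\gamma.$$

*Proof.* Let $\epsilon=1/(5\sqrt\kappa)$ and $n=r(p+q)$. Consider the $n$-dimensional convex body
$$K=\{(U,V)\in\mathbb R^{p\times r}\times\mathbb R^{r\times q}:\ \|U\|_{2\to2}\le1,\ \|V\|_F\le R\}$$
and the random variable
$$J=\frac1{\operatorname{vol}(\epsilon K)}\int_{(1+\epsilon)K}e^{F(UV)}\,dU\,dV.$$
On the domain of integration, $\|UV\|_F\le(1+\epsilon)^2R\le2R$. Hence $\mathbb EJ\le(1+1/\epsilon)^n\le(36\kappa)^{n/2}$. By Markov's inequality, $J\le(36\kappa)^{n/2}/\gamma$ with probability at least $1-\gamma$.

Fix such a realization of $F$, and let $Z$ be as in the statement. Take the columns of $U$ to be an orthonormal basis of the range of $Z$, padded with zero columns, and let $V=U'Z$. Then $Z=UV$ and $(U,V)\in K$.

Draw $(G,H)$ uniformly from $K$, and write $\mathbb E_K$ for the average over this draw. The matrices $G$ and $H$ are independent and centered. Therefore
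$$N=(U+\epsilon G)(V+\epsilon H)-Z=\epsilon GV+\epsilon UH+\epsilon^2GH$$
satisfies $\mathbb E_KN=0$ and $\|N\|_F\le(2\epsilon+\epsilon^2)R\le R/(2\sqrt\kappa)$. All terms of $F(Z+N)$ that are linear in $N$ average to zero. By Jensen's inequality,
$$F(Z)-\frac{hR^2}{4\kappa}\le F(Z)-\mathbb E_KF_2(N)=\mathbb E_KF(Z+N)\le\log\mathbb E_Ke^{F(Z+N)}\le\log J.$$
The last step holds because $(U,V)+\epsilon K\subseteq(1+\epsilon)K$. ∎

## 10 Concluding Remarks

The joint learning rate of [11] follows from two exponential moment computations and one averaging inequality. The factor $k(M+d^2)$ comes from the dimension of the space of factors, and $\log\kappa$ comes from the size of the perturbation. The spectral properties of the transition matrices enter only in Section 6.1. Any sharper upper bound on the sample covariance matrices can therefore be inserted there without changing the other steps. The product of independently perturbed factors remains unbiased for any multilinear parameterization, which suggests trying the same argument on shared tensor structures.

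## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[2] A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35, 1999.

[3] O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

[4] M. K. S. Faradonbeh, A. Tewari, and G. Michailidis. Finite time identification in unstable linear systems. *Automatica*, 96, 2018.

[5] J. Hu, X. Chen, C. Jin, L. Li, and L. Wang. Near-optimal representation learning for linear bandits and linear RL. *ICML*, 2021.

[6] C. Huang and G. Michailidis. PAC-Bayesian meta-learning for few-shot identification of linear dynamical systems. arXiv:2609.24117.

[7] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[8] J. Lee, S.-Y. Yun, and K.-S. Jun. A unified confidence sequence for generalized linear models, with applications to bandits. arXiv:2407.13977.

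[9] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

[10] T. T. Mai and P. Alquier. A Bayesian approach for noisy matrix completion: Optimal rate under general sampling distribution. *Electronic Journal of Statistics*, 9, 2015.

[11] A. Modi, M. K. S. Faradonbeh, A. Tewari, and G. Michailidis. Joint learning of linear time-invariant dynamical systems. *Automatica*, 2024. arXiv:2112.10955.

[12] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 166, 2016.

[13] T. Sarkar and A. Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. *ICML*, 2019.

[14] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. *COLT*, 2018.

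[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] T. T. Zhang, B. D. Lee, I. Ziemann, G. J. Pappas, and N. Matni. Guarantees for nonlinear representation learning: Non-identical covariates, dependent data, fewer samples. arXiv:2410.11227.

[17] N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198.

[18] I. Ziemann. A note on the smallest eigenvalue of the empirical covariance of causal Gaussian processes. arXiv:2212.09508.

[19] I. Ziemann. A vector Bernstein inequality for self-normalized martingales. arXiv:2412.20949.

[20] I. Ziemann and S. Tu. Learning with little mixing. *NeurIPS*, 2022.
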